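# SCHEDULING UNRELATED MACHINES ON-LINE BY RANDOMIZED ROUNDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-preemptive scheduling on unrelated parallel machines when jobs arrive over time, their data are revealed on arrival, and the total weighted completion time is to be minimized. Our main result is a randomized on-line algorithm that runs in polynomial time and is 3-competitive against an oblivious adversary. The best ratio known for polynomial-time algorithms was $4/\ln 2\approx 5.771$, a bound from 1996. The algorithm rounds a truncated time-indexed linear program at geometrically spaced dates.

If the programs are solved in integers, which need not be possible in polynomial time, the same algorithm with other parameters is 2.38-competitive. This improves the best known ratio without a limit on running time, $1+1/\ln 2\approx 2.443$. We also show that no deterministic on-line algorithm is 2.01-competitive, even on two machines. Thus the optimal deterministic ratio 2 for a single machine does not extend to unrelated machines.

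**Key words.** on-line algorithm, competitive analysis, randomized rounding, LP relaxation, unrelated machines

**AMS subject classifications.** 68W27, 68W20, 90B35, 90C27

## 1. Introduction

Schulz and Skutella [13] showed that the values of a time-indexed linear program (LP), read as probabilities, yield good schedules for unrelated machines. Their algorithm has performance guarantee $2+\varepsilon$ for the total weighted completion time. For identical machines their LP has a greedy solution, so the method also works when the jobs are not known in advance. For unrelated machines they gave no on-line result. Here a new job can change where the LP would have placed jobs that are already finished. This paper shows how to use randomized rounding in spite of this.

The model is as follows. There are $m$ machines and $n$ jobs. Job $j$ has a weight $w_j>0$, a release date $r_j\ge0$, and a processing time $p_{ij}>0$ on machine $i$. The data are rational, except that $p_{ij}=\infty$ may be used to exclude some, but not all, of the machines. Each job must run on one machine without interruption, starting no earlier than $r_j$, and a machine runs one job at a time. With $C_j$ the completion time of job $j$, the objective is $\sum_j w_jC_j$. This is the problem $\mathrm R\,|\,r_j\,|\sum w_jC_j$, and OPT denotes its optimal value.

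An on-line algorithm learns of job $j$ and its data at time $r_j$. It may postpone the choice of a machine. It is $\alpha$-competitive if, on every instance fixed in advance, its expected cost is at most $\alpha\cdot\mathrm{OPT}$.

Hall, Schulz, Shmoys, and Wein [5] gave a polynomial-time 8-competitive algorithm that works in phases of doubling length. Chakrabarti et al. [3] shifted the phases at random and obtained the ratio $4/\ln2$. Greedy rules later led to a deterministic ratio of 7.216 [4]; see [10] for this line of work and an overview of the bounds. Bienkowski, Kraska, and Liu [2] reached 3 deterministically and $1+1/\ln2$ with randomization. Their algorithms repeatedly solve a generalization of the off-line problem exactly. The off-line problem is APX-hard [6], and Im and Li [9] approximate it within 1.8786. If preemption and migration are allowed, a 4-competitive algorithm is known that does not need the job sizes [11].

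The known lower bounds come from the single machine. They are 2 for deterministic algorithms [7] and $e/(e-1)$ for randomized ones [15]. On one machine, the bound 2 is attained [1]. Table 1.1 compares these bounds with ours.

| Type of bound | Known | New |
|---|---|---|
| Upper, randomized, polynomial time | 5.771 [3, 5] | 3 (Theorem 4.2) |
| Upper, randomized, unlimited time | 2.443 [2] | 2.38 (Theorem 5.1) |
| Lower, deterministic | 2 [7] | 2.01 (Theorem 6.1) |

TABLE 1.1. *Competitive ratios for non-preemptive on-line scheduling of* $\mathrm R\,|\,r_j\,|\sum w_jC_j$.

For the network scheduling model treated in [13], where release dates depend on the machine, we obtain a randomized polynomial-time algorithm with ratio 3.4. We do not reach the off-line guarantee 2 of [13]. Theorem 6.1 excludes it for deterministic algorithms, and for randomized ones the question stays open.

Several ingredients are taken from earlier work. Geometric phases and their random shift are from [5, 3]. Hwang and Jaillet [8] and Bienkowski et al. [2] choose the jobs of a phase by minimizing completion times plus penalties for omitted jobs. Our Lemma 2.2 adapts the comparison of two such optima in [2, Lemma 6]. The rounding, and its analysis by random points in time, follow [13]; see [9] for a version with start-time variables. Reordering the jobs within a phase was also used in [12].

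We add three ideas. First, the relaxation solved at time $t$ looks ahead to time $\lambda t$, with $\lambda>1$, and the analysis accounts separately for the part of the optimum that is due to release dates. Second, a job that was omitted in one phase has already paid for the whole horizon of that phase. We use this credit to move recently released jobs forward. Third, we let a machine run over into the next phase. The polynomial-time algorithms of [3, 5] reserve twice the planned load for rounding errors. We show that a reserve of one quarter keeps the expected backlog small.

Section 2 introduces the relaxations and the algorithm, and Section 3 analyzes the order of the jobs within a phase. The two upper bounds are proved in Sections 4 and 5, and the lower bound in Section 6. Section 7 lists open problems.

## 2. Rounding Truncated Relaxations

Number the jobs $1,2,\dots$ in order of arrival. Put $\varepsilon=10^{-4}$ and $\varepsilon_j=\varepsilon/(j(j+1))$. For $p_{ij}<\infty$, let
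$$G_{ij}=\{(r_j+p_{ij})(1+\varepsilon_j)^\ell:\ \ell=0,1,2,\dots\}.$$
An *option* of job $j$ is a pair $(i,c)$ with $c\in G_{ij}$. It stands for processing $j$ on machine $i$ during $(c-p_{ij},c]$. The options of a job are known when it arrives. Throughout, $Z=e^{\varepsilon}\,\mathrm{OPT}$.

LEMMA 2.1. *Some feasible schedule of cost at most $Z$ processes every job according to one of its options.*

*Proof.* Keep the assignment and the sequences of an optimal schedule. On each machine, give the jobs in turn their earliest option that starts no earlier than the completion of the preceding job. By induction, the completion time of $j$ grows by at most the factor $\prod_k(1+\varepsilon_k)$, where $k$ ranges over $j$ and its predecessors on the machine. Since $\sum_k\varepsilon_k\le\varepsilon$, this factor is at most $e^\varepsilon$. ∎

The algorithm has rational parameters $\gamma>2$ and $1\le\lambda\le 3/2$. For $t>0$, the following LP has a variable $u_j$ for every job with $r_j\le t$. It also has a variable $x_{ijc}$ for each option $(i,c)$ of such a job with $c\le\lambda t$. We call $\lambda t$ its *horizon*.

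$$
(\mathrm{LP}_t)\qquad
\begin{aligned}
\min\quad&\sum_{j:\,r_j\le t}w_j\Big(\sum_{i,c}c\,x_{ijc}+\lambda t\,u_j\Big)\\
\text{s.t.}\quad&\sum_{i,c}x_{ijc}+u_j=1&&\text{for all } j \text{ with } r_j\le t,&&(2.1)\\
&\sum_{j,c:\ c-p_{ij}<\theta\le c}x_{ijc}\le1&&\text{for all } i \text{ and } \theta>0,&&(2.2)\\
&x,u\ge0.
\end{aligned}
$$

It suffices to impose (2.2) at the completion times $\theta=c$ of the options. The LP contains *all* jobs released by time $t$, including those that the algorithm has finished. It therefore does not depend on any random decision. We fix a deterministic solution method, and write $(x^t,u^t)$ for the optimal solution it returns and $z(t)$ for the optimal value.

In the *integral variant*, the variables are restricted to $\{0,1\}$. Everything in Sections 2 and 3 applies to both variants. Truncating the schedule of Lemma 2.1 at the horizon shows that
$$z(t)\le Z\quad\text{for all }t.\tag{2.3}$$
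Also, $z(t)\to0$ as $t\to0$.

We use a discrete random shift. Let $K=10^5$, assume that $\gamma K$ is an integer, and put
$$\Lambda=\sum_{\ell=K+1}^{\gamma K}\frac1\ell\ \ge\ \ln\gamma-\frac1K .$$

**ALGORITHM PHASED ROUNDING**

1. Choose $\ell\in\{K+1,\dots,\gamma K\}$ with probability $1/(\ell\Lambda)$. The *phase dates* are the numbers $\gamma^k\ell/K$ with $k\in\mathbb Z$.
2. At each phase date $\tau$, compute $(x^\tau,u^\tau)$.
3. Every released job $j$ draws option $(i,c)$ with probability $x^\tau_{ijc}$, and nothing with probability $u_j^\tau$. All draws are independent. The first time a job draws an option, it is assigned to the machine of that option. Its later draws are ignored.
4. The jobs assigned to machine $i$ at date $\tau$ form a *batch*. Append them to the queue of $i$ in order of non-increasing $w_j/p_{ij}$. Each machine works through its queue without unnecessary idle time.

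Only polynomially many phases matter. No option is available while $\lambda\tau<\min_{i,j}p_{ij}$. Let $Q$ be the largest finite value of $r_j+p_{ij}$. We claim that $u^t=0$ for $t\ge4^nQ$.

Suppose that $u^t_j>0$, and take a machine $i$ with $p_{ij}<\infty$. For $h=0,\dots,n-1$, job $j$ has an option $(i,c)$ with $4^hQ\le c\le2\cdot4^hQ<\lambda t$. No option of any job meets two of these $n$ intervals. The $x$-variables sum to less than $n$, so (2.2) is slack throughout one of the intervals. Moving mass from $u_j$ to that option lowers the cost, a contradiction.

Up to the first phase date after $4^nQ$, the programs have polynomial size. Hence the fractional variant runs in polynomial time.

The analysis rests on the following comparison of two relaxations.

LEMMA 2.2. *Let $0<t'<t$. Put $h_j=\lambda t'$ if $r_j\le t'$, and $h_j=0$ otherwise. Then*
$$z(t)-z(t')\ \ge\sum_{j:\,r_j\le t}w_j\Big(\sum_{i,c}(c-h_j)^+x^t_{ijc}+(\lambda t-h_j)\,u^t_j\Big).$$

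*Proof.* Start from $(x^t,u^t)$. Delete the jobs released after $t'$, and move the mass of each option with $c>\lambda t'$ to the corresponding $u_j$. The result is feasible for $(\mathrm{LP}_{t'})$, and it is integral if $x^t$ is. Its cost is
$$\sum_{j:\,r_j\le t}w_j\Big(\sum_{i,c}\min\{c,h_j\}\,x^t_{ijc}+h_ju^t_j\Big).$$
This is at least $z(t')$. Subtract it from $z(t)$. ∎

We apply the lemma twice: along all possible phase dates, and along the actual ones. Let $\mathcal T$ be the set of possible phase dates, and let $t^-$ be the predecessor of $t$ in $\mathcal T$. By Step 1,
$$\Pr[t\text{ is a phase date}]=\frac{t-t^-}{t\Lambda}\qquad\text{for }t\in\mathcal T.\tag{2.4}$$

If $r_j>0$, let $\rho_j$ be the largest element of $\mathcal T$ strictly below $r_j$, and let $F_j$ be the first phase date at or after $r_j$. Thus $F_j$ is the unique phase date in $(\rho_j,\gamma\rho_j]$. If $r_j=0$, put $\rho_j=F_j=0$. Let $T_j\ge F_j$ be the date at which $j$ is assigned, and put $R=\sum_jw_j\rho_j$.

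LEMMA 2.3. *We have $R\le Z$ and*
$$\mathrm E[F_j]=\frac{\gamma-1}{\Lambda}\,\rho_j,\qquad\sum_jw_j\,\mathrm E[T_j-F_j]\le\frac{\gamma-1}{\lambda\Lambda}\,(Z-R).$$

*Proof.* By (2.4), $\mathrm E[F_j]$ is the sum of $(t-t^-)/\Lambda$ over $t\in\mathcal T\cap(\rho_j,\gamma\rho_j]$. This proves the equation.

Let $U(t)=\sum_{j:\,r_j\le t}w_ju_j^t$, and apply Lemma 2.2 with $t'=t^-$. For a job with $r_j\le t^-$, the bracket is at least $\lambda(t-t^-)u_j^t$. For a job with $t^-<r_j\le t$, we have $\rho_j=t^-$, and the bracket is at least
$$(1-u^t_j)\,t^-+\lambda t\,u^t_j\ \ge\ \rho_j+\lambda(t-t^-)\,u_j^t .$$
Summing over $t\in\mathcal T$ and using (2.3) gives
$$R+\lambda\sum_{t\in\mathcal T}(t-t^-)\,U(t)\le Z.\tag{2.5}$$

The difference $T_j-F_j$ is the sum of $(\gamma-1)\tau$ over the phase dates $\tau$ with $r_j\le\tau<T_j$. At each such date, job $j$ draws nothing, an event of probability $u_j^\tau$. By (2.4),
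$$\sum_jw_j\,\mathrm E[T_j-F_j]\le\frac{\gamma-1}{\Lambda}\sum_{t\in\mathcal T}(t-t^-)\,U(t).$$
Now use (2.5). ∎

Let $c_j$ be the completion time of the option by which $j$ is assigned. Define the *credit* of $j$ as
$$D_j=\begin{cases}c_j&\text{if }T_j=F_j,\\ \max\{c_j,\ \lambda T_j/\gamma\}&\text{if }T_j>F_j.\end{cases}$$
A job that was omitted in the preceding phase is thus credited with at least the horizon of that phase.

LEMMA 2.4. $\sum_jw_j\,\mathrm E[D_j]\le Z$.

*Proof.* Fix the phase dates. For a phase date $\tau\ge r_j$, let $h_j(\tau)$ be the number $h_j$ of Lemma 2.2 for $t=\tau$ and $t'=\tau/\gamma$. It equals $0$ if $\tau=F_j$, and $\lambda\tau/\gamma$ otherwise. By telescoping over the phase dates,
$$D_j=\sum_{\tau:\ r_j\le\tau<T_j}\big(\lambda\tau-h_j(\tau)\big)+\big(c_j-h_j(T_j)\big)^+ .$$
The term for $\tau$ occurs in the sum with probability at most $u_j^\tau$. Job $j$ is assigned at $\tau$ by option $(i,c)$ with probability at most $x^\tau_{ijc}$. Lemma 2.2 and (2.3) therefore give
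$$\sum_jw_j\,\mathrm E[D_j]\le\sum_\tau\big(z(\tau)-z(\tau/\gamma)\big)\le Z.\qquad∎$$

## 3. Sequencing a Batch

Step 4 sequences every batch optimally, by Smith's rule [14], and the order within a batch does not affect other batches. We may therefore bound the cost by analyzing any other order.

Consider a batch formed at date $\tau$. Let $\pi$ be a bijection of $[0,\lambda\tau]$ that preserves length; we disregard finitely many exceptional points. Each job $j$ of the batch independently draws a point $\theta_j$ uniformly from the interval of its option. Sequence the jobs by increasing $\pi(\theta_j)$. Let $P_j$ be the time from the start of the batch to the completion of $j$ in this order.

In this section, expectations are conditional on the phase dates and on the event that $j$ is assigned at date $\tau$ by option $(i,c)$. We write $p=p_{ij}$ and $S=c-p$, and drop the index of $D_j$, $F_j$, and $\rho_j$. Note that
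$$F/\gamma\le\rho\le S\le c\le D\qquad\text{and}\qquad F\le\tau.\tag{3.1}$$

LEMMA 3.1. *We have $\mathrm E[P_j]\le\mathrm E[\pi(\theta_j)]+p$. In the integral variant, $\mathrm E[P_j]\le\mathrm E[\pi(\theta_j)]+p/2$.*

*Proof.* Fix $\theta_j$. The set $A=\{\theta:\pi(\theta)<\pi(\theta_j)\}$ has length $\pi(\theta_j)$. The draws of a job $k\ne j$ are independent of those of $j$. So $k$ precedes $j$ in the batch with probability at most
$$\sum_{c'}x^\tau_{ikc'}\,\frac{|A\cap(c'-p_{ik},c']|}{p_{ik}}.$$
Multiply by $p_{ik}$ and sum over $k$. By (2.2), the expected work before $j$ is at most $|A|$. This proves the first bound.

In the integral variant, no other job uses $(S,c]$ on machine $i$. We may then subtract $|A\cap(S,c]|$, whose expectation over $\theta_j$ is $p/2$ by symmetry. ∎

Let $B=\lambda\tau/\gamma$ be the horizon of the preceding phase. The map $\pi_0$ reverses $[0,B]$:
$$\pi_0(\theta)=B-\theta\quad\text{for }\theta<B,\qquad\pi_0(\theta)=\theta\quad\text{for }\theta\ge B.$$
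Put $\Gamma=\mathrm E[\pi_0(\theta_j)]+p/2$ and $\varphi=\Pr[\theta_j\ge B]$.

LEMMA 3.2. *If $c\le B$, then $\Gamma\le D-(2-\lambda)\rho$. If $c>B$, then $\Gamma\le D-(1-\varphi)S$.*

*Proof.* Let $c\le B$, so that $\Gamma=B-S$. If $\tau>F$, then $D=B$, and the claim follows from $S\ge\rho\ge(2-\lambda)\rho$. If $\tau=F$, then $B\le\lambda\rho$ by (3.1). Hence $\Gamma\le(\lambda-1)\rho\le D-(2-\lambda)\rho$.

Let $c>B$. If $S\ge B$, then $\Gamma=c$ and $\varphi=1$. Otherwise,
$$\Gamma=c-\frac1p\int_S^B(2\theta-B)\,d\theta=c-\frac{B-S}{p}\,S=c-(1-\varphi)S.\qquad∎$$

For the fractional variant we need the following consequence.

LEMMA 3.3. *Let $0\le\kappa\le\min\{1/2,\ 1/(\gamma\lambda-1)\}$. For the order given by $\pi_0$,*
$$\mathrm E[P_j]\le\tfrac32D-\tfrac12\rho-\kappa\,(\lambda F/\gamma-\rho)^+ .$$

*Proof.* By Lemma 3.1, $\mathrm E[P_j]\le\Gamma+p/2\le\Gamma+(D-S)/2$. With $g=(\lambda F/\gamma-\rho)^+$, it suffices to show that
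$$(D-\Gamma)+\tfrac12(S-\rho)\ge\kappa g .\tag{3.2}$$
Both terms on the left are non-negative. If $c\le B$, then $D-\Gamma\ge(2-\lambda)\rho\ge(\lambda-1)\rho\ge g$. If $S\ge\lambda F/\gamma$, then $S-\rho\ge g$. In both cases (3.2) holds.

In the remaining case, $S<\lambda F/\gamma\le B<c\le\lambda\tau$. Then
$$1-\varphi=\frac{B-S}{c-S}\ge\frac{\lambda\tau/\gamma-S}{\lambda\tau-S}\ge\frac{\lambda F/\gamma-S}{\lambda F-S},$$
because the middle fraction is non-decreasing in $\tau$. Moreover, $S\ge F/\gamma$ gives $S/(\lambda F-S)\ge1/(\gamma\lambda-1)\ge\kappa$. By Lemma 3.2, $D-\Gamma\ge\kappa(\lambda F/\gamma-S)$. Adding $\tfrac12(S-\rho)\ge\kappa(S-\rho)$ yields (3.2). ∎

## 4. On-Line Scheduling in Polynomial Time

In the fractional variant, a batch may last beyond the next phase date. We bound the resulting delay by a standard comparison with a Poisson variable $N$ of mean 1. Let $Y_1,\dots,Y_n$ be independent, with values in $[0,1]$ and $\sum_k\mathrm E[Y_k]\le1$. Then
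$$\mathrm E\Big[\Big(\sum_kY_k-y\Big)^+\Big]\le\mathrm E[(N-y)^+]\qquad\text{for all real }y.\tag{4.1}$$
Indeed, a convex function lies below its secant through 0 and 1 on $[0,1]$, and on or above that secant at the integers. Its expectation therefore does not decrease when $Y_k$ is replaced by a Poisson variable of the same mean. Replace the variables one at a time, and then raise the total mean to 1.

Fix the phase dates, a machine $i$, and a job $j$. Let $L_\tau$ be the total processing time of the options on $i$ drawn at date $\tau$ by jobs other than $j$, *including ignored draws*. The variables $L_\tau$ are independent of one another and of the draws of $j$. Each is a sum of independent terms in $[0,\lambda\tau]$, and integrating (2.2) gives $\mathrm E[L_\tau]\le\lambda\tau$. So (4.1) applies to $L_\tau/(\lambda\tau)$.

Starting from zero before any option is available, define
$$V_{\gamma\tau}=\big(V_\tau+L_\tau-(\gamma-1)\tau\big)^+ .\tag{4.2}$$
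If $j$ is assigned to $i$ at date $\tau$, the work left on $i$ from earlier batches is at most $V_\tau$. Hence $j$ completes by time $\tau+V_\tau+P_j$ in the order analyzed in Section 3.

LEMMA 4.1. *For $\gamma=2.68$ and $\lambda=1.344$, we have $\mathrm E[V_\tau]\le0.1821\,\tau$ at every phase date $\tau$.*

*Proof.* Let $W_\tau=\gamma V_\tau/(\lambda\tau)$ and $f_\tau(x)=\mathrm E[(W_\tau-x)^+]$. We prove by induction that
$$f_\tau(0)\le0.363,\qquad f_\tau(0.75)\le0.144,\qquad f_\tau(2.75)\le0.012.\tag{4.3}$$
This holds as long as $V_\tau=0$. Assume it for $\tau$. Since $f_\tau$ is convex and non-increasing,
$$f_\tau(0.67)\le0.168,\qquad f_\tau(2.68)\le0.017,\qquad f_\tau(x)\le0.012\ \text{ for }x\ge2.75 .$$

As $(\gamma-1)/\lambda=5/4$, recursion (4.2) reads $W_{\gamma\tau}=(W_\tau/\gamma+L_\tau/(\lambda\tau)-5/4)^+$. Condition on $W_\tau$ and apply (4.1). For $x\ge0$ and $y=x+5/4$, we get
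$$f_{\gamma\tau}(x)\le\mathrm E[(N-y)^+]+\frac1\gamma\Big(\Pr[N\ge y]\,f_\tau(0)+\sum_{0\le k<y}\Pr[N=k]\,f_\tau\big(\gamma(y-k)\big)\Big).$$
Take $y=1.25$, $2$, and $4$, and round the Poisson quantities upward:
$$
\begin{aligned}
f_{\gamma\tau}(0)&\le0.3019+\big(0.2643\cdot0.363+0.3679\,(0.168+0.012)\big)/2.68<0.363,\\
f_{\gamma\tau}(0.75)&\le0.1037+\big(0.2643\cdot0.363+0.3679\,(0.017+0.012)\big)/2.68<0.144,\\
f_{\gamma\tau}(2.75)&\le0.0044+\big(0.019\cdot0.363+0.062\cdot0.017+0.92\cdot0.012\big)/2.68<0.012.
\end{aligned}
$$
This proves (4.3). Finally, $\mathrm E[V_\tau]\le0.363\,\lambda\tau/\gamma\le0.1821\,\tau$. ∎

THEOREM 4.2. *With $\gamma=2.68$ and $\lambda=1.344$, Algorithm* PHASED ROUNDING *is a randomized polynomial-time on-line algorithm for* $\mathrm R\,|\,r_j\,|\sum w_jC_j$ *with competitive ratio at most 3.*

*Proof.* The running time was established in Section 2. Put $\omega=1.1821$ and $\kappa=0.38<1/(\gamma\lambda-1)$. By Lemmas 3.3 and 4.1, the expected cost is at most
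$$\sum_jw_j\,\mathrm E\Big[\omega(T_j-F_j)+\big(\omega F_j-\kappa(\lambda F_j/\gamma-\rho_j)^+\big)+\tfrac32D_j-\tfrac12\rho_j\Big].\tag{4.4}$$
We have $\Lambda>0.9858$. By Lemma 2.3, the first term contributes at most
$$\frac{1.25\,\omega}{\Lambda}\,(Z-R)\le1.499\,(Z-R).$$

The second term vanishes if $\rho_j=0$. Otherwise, (2.4) gives
$$
\begin{aligned}
\mathrm E\big[(\lambda F_j/\gamma-\rho_j)^+\big]&=\frac1\Lambda\sum_{t\in\mathcal T\cap(\rho_j,\gamma\rho_j]}(t-t^-)\Big(\frac\lambda\gamma-\frac{\rho_j}t\Big)^+\\
&\ge\frac1\Lambda\int_{\rho_j}^{\gamma\rho_j}\Big(\frac\lambda\gamma-\frac{\rho_j}t\Big)^+dt=\frac{\lambda-1-\ln\lambda}{\Lambda}\,\rho_j ,
\end{aligned}
$$
since the integrand is non-decreasing. Here $\lambda-1-\ln\lambda>0.048$. With the value of $\mathrm E[F_j]$ from Lemma 2.3, the second term contributes at most
$$\frac{1.68\,\omega-0.048\,\kappa}{\Lambda}\,R\le1.999\,R .$$

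By Lemma 2.4, the whole of (4.4) is at most
$$1.499\,(Z-R)+1.999\,R+1.5\,Z-0.5\,R=2.999\,Z<3\,\mathrm{OPT}.\qquad∎$$

The method also covers network scheduling, in which job $j$ becomes available on machine $i$ at a date $r_{ij}$. The algorithm need not learn $r_{ij}$ or $p_{ij}$ before that date.

COROLLARY 4.3. *There is a randomized polynomial-time on-line algorithm for* $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$ *with competitive ratio at most 3.4.*

*Proof.* Put $r_j=\min_ir_{ij}$, and use $r_{ij}$ in the definitions of $G_{ij}$ and $Q$. Take $\lambda=1$ and $\gamma=2.5$. An option in $(\mathrm{LP}_t)$ now has $r_{ij}<c\le t$, so it is known and usable at time $t$. The proofs in Section 2 and that of Lemma 3.1 are unchanged.

With $\pi$ the identity, Lemma 3.1 gives $\mathrm E[P_j]\le c+p/2\le\frac32D_j$. By (4.1) and (4.2),
$$\mathrm E[V_{\gamma\tau}]\le\mathrm E[V_\tau]+\tau\,\mathrm E[(N-1.5)^+]\le\mathrm E[V_\tau]+0.236\,\tau .$$
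By induction, $\mathrm E[V_\tau]\le0.158\,\tau$. Lemma 2.3 gives $\sum_jw_j\mathrm E[T_j]\le1.5\,Z/\Lambda$, where $\Lambda>0.9162$. With Lemma 2.4, the expected cost is at most $(1.158\cdot1.5/\Lambda+1.5)\,Z<3.4\,\mathrm{OPT}$. ∎

## 5. On-Line Scheduling with Integral Solutions

We now drop the requirement of polynomial time and use the integral variant with $\lambda=\gamma-1$. A batch formed at date $\tau$ then has length at most $(\gamma-1)\tau$, so there is no backlog. For $\gamma=2$ this would essentially be the algorithm of [2].

A larger $\gamma$ lets long jobs start earlier, but it makes new jobs wait longer for their first phase. We offset this loss by sometimes moving the initial part of the planned schedule to the end of the batch.

THEOREM 5.1. *With $\gamma=2.32$ and $\lambda=1.32$, the integral variant of Algorithm* PHASED ROUNDING *is a randomized on-line algorithm for* $\mathrm R\,|\,r_j\,|\sum w_jC_j$ *with competitive ratio at most 2.38. It solves one integer program per phase.*

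*Proof.* We use the notation of Section 3. Consider the length-preserving map
$$\pi_1(\theta)=\lambda\tau-\theta\quad\text{for }\theta<B,\qquad\pi_1(\theta)=\theta-B\quad\text{for }\theta\ge B.$$
The difference $\pi_1(\theta)-\pi_0(\theta)$ equals $\lambda\tau-B$ for $\theta<B$, and $-B$ otherwise. Its expectation at $\theta_j$ is therefore $\lambda\tau(1-1/\gamma-\varphi)$.

Let $\sigma=0.28$. Order each batch by $\pi_1$ with probability $\sigma/\lambda$, and by $\pi_0$ otherwise. Lemma 3.1 gives
$$\mathrm E[P_j]\le\Gamma+\sigma(1-1/\gamma)\,\tau-\varphi\,\sigma\tau .$$
Since $\sigma\le(2-\lambda)/\gamma$, it follows from (3.1) that $S\ge(2-\lambda)\rho\ge\sigma F$. In both cases of Lemma 3.2, we thus have $\Gamma\le D-(1-\varphi)\sigma F$. As $\tau\ge F$,
$$\mathrm E[P_j]\le D+\sigma(1-1/\gamma)\,\tau-\sigma F .$$

Job $j$ completes at time $T_j+P_j$. The expected cost is therefore at most
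$$\sum_jw_j\,\mathrm E\Big[D_j+\Big(1+\sigma-\frac\sigma\gamma\Big)(T_j-F_j)+\Big(1-\frac\sigma\gamma\Big)F_j\Big].$$
By Lemmas 2.3 and 2.4, this is at most
$$Z+\frac{1+\sigma-\sigma/\gamma}{\Lambda}\,(Z-R)+\frac{\lambda(1-\sigma/\gamma)}{\Lambda}\,R .$$
Both numerators are below $1.1607$, and $\Lambda>0.8415$. The total is at most $2.3794\,Z<2.38\,\mathrm{OPT}$. ∎

## 6. A Lower Bound for Deterministic Algorithms

A deterministic algorithm with ratio close to 2 has little freedom in choosing when to start a job. We exploit this by releasing a job on the machine that it must keep free for another one.

THEOREM 6.1. *No deterministic on-line algorithm for* $\mathrm R\,|\,r_j\,|\sum w_jC_j$ *is 2.01-competitive, regardless of its running time. This holds even for two machines and $p_{ij}\in\{p_j,\infty\}$.*

*Proof.* Suppose that such an algorithm exists. We first repeat an observation from [7]. Let the algorithm start a job of length $p$ at time $S$. The adversary can then release, within time $\eta$, a last job of length $\eta$ that can run only on the same machine. As its weight grows and $\eta$ tends to 0, competitiveness forces $S+p\le2.01\,S$. So on every instance,
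$$\text{a job of length }p\text{ starts no earlier than }0.99\,p.\tag{6.1}$$

At time 0, release two jobs that can run on both machines. Job 1 has length 1 and weight 0.25. Job 2 has length 1.7 and weight 1. Their optimal cost is 1.95. By (6.1), job 2 starts no earlier than 1.683 and completes no earlier than 3.383.

If job 1 is not started before time 1.3, the cost is at least $0.25\cdot2.3+3.383>2.01\cdot1.95$. Hence job 1 starts at some time $S\in[0.99,1.3)$, say on machine 1. At a rational time in $(S,S+0.01]$, release job 3. It has length 1 and weight 0.12, and it can run only on machine 2.

Put $y=\max\{S,1\}+1$, so that $y\ge2$ and $S+1\ge y-0.01$. An off-line schedule can run job 2 on machine 1, and jobs 1 and 3 on machine 2. Thus
$$2.01\,\mathrm{OPT}\le2.01\,\big(1.95+0.12\,(y+0.01)\big)<3.922+0.2412\,y.\tag{6.2}$$

Suppose that the algorithm runs job 2 on machine 1, or after job 3 on machine 2. Then jobs 1 and 3 complete no earlier than $S+1$, and job 2 no earlier than $S+2.7$. The cost is at least
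$$1.37\,(y-0.01)+1.7>1.686+1.37\,y .$$
Otherwise, job 2 precedes job 3 on machine 2, and the cost is at least
$$0.25\,(y-0.01)+3.383+0.12\cdot4.383>3.906+0.25\,y .$$
Both bounds exceed the right-hand side of (6.2) at $y=2$, and both grow faster in $y$. This is a contradiction. ∎

## 7. Concluding Remarks and Open Problems

Independent rounding of a time-indexed LP remains effective on unrelated machines when jobs arrive over time, although later arrivals may change the entire LP solution. The analysis never compares the machine assignments of two phases. It uses only the growth of the optimal value $z(t)$.

The optimal randomized competitive ratio now lies between $e/(e-1)$ and 2.38. The main open question is whether it is at most 2. By Theorem 6.1, an algorithm with that ratio would have to be randomized. We also do not know whether the randomized lower bound for unrelated machines exceeds the one for a single machine.

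The gap between Theorems 4.2 and 5.1 has two sources: the additional $p/2$ in Lemma 3.1, and the backlog. A dependent rounding that controls both would narrow it. Finally, it is open whether a deterministic algorithm can reach the ratio 3 of [2] in polynomial time. Conditional expectations do not apply directly, because the cost of a backlog depends on jobs that have not yet arrived.
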